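# The Sharp Scaling Law in Heads, Hidden Tokens and Depth for ReLU-Attention Transformers on Low-dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Havrilla and Liao derive the model scaling exponent $2\beta/d$ for transformers approximating $\beta$-Hölder functions, $\beta\le1$, on a $d$-dimensional manifold. Their networks use ReLU attention, $O(\log d)$ blocks, and about as many hidden tokens as attention heads. We determine how far this theory can be improved. For $d\ge2$, every $\beta>0$ and every fixed number $L\ge3$ of blocks, the best worst-case error with $m$ heads and $l$ tokens has the exact order

$$\big(m\log(ml)\big)^{-\beta/d}+(ml)^{-L3^L}.$$

Two blocks obey the same law up to a logarithm in the first term. The upper bound holds on every compact smooth manifold, and the lower bound on every one that contains a flat piece. The second term is a ceiling set by depth, and a single Gaussian target already meets it. When $l\asymp m$, a transformer with $L\ge2$ blocks attains the exponent $2\beta/d$ if and only if $\beta/d\le2L3^L$. The necessary depth therefore grows with smoothness and does not grow with intrinsic dimension.

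## 1 Introduction

The test loss of a large transformer tends to fall as a power of its size (Kaplan et al., 2020). One proposed explanation is geometric: the data lie near a manifold of small dimension $d$, and the power reflects how finely a model can resolve that manifold (Sharma and Kaplan, 2022).

Havrilla and Liao (2024) turned this explanation into theorems for transformers with ReLU attention. For a $\beta$-Hölder target with $\beta\le1$, they obtain squared approximation error $\tilde O(N^{-2\beta/d})$ with $N$ weights, and squared generalization error $\tilde O(n^{-2\beta/(2\beta+d)})$ from $n$ samples.

Their construction has two distinctive features. It uses $O(\log d)$ blocks at every accuracy, which they present as an advantage over feed-forward networks. It also uses a long sequence of hidden tokens, whose length does not enter $N$. Their results are upper bounds, so they leave open how much depth is needed and how much the uncounted tokens can contribute. This paper answers both questions for all orders of smoothness.

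**Statistical Theory:** Theorem 1 shows that empirical risk minimization over two-block transformers achieves $O(n^{-2\beta/(2\beta+d)})$ for every $\beta>0$. It is a consequence of the approximation theory.

**Approximation Theory:** Our main results are Theorems 2 and 3. Let $\mathcal E_L(m,l)$ be the best worst-case uniform error with $L$ blocks, $m$ heads per block and $l$ tokens, with the other sizes bounded. For $L\ge3$, on a manifold with a flat piece,

$$\mathcal E_L(m,l)\asymp\big(m\log(ml)\big)^{-\beta/d}+(ml)^{-L3^L}.\tag{1}$$

The first term measures how much information the weights can hold. The second measures resolution: along suitable lines, the network has $O((ml)^L)$ polynomial pieces of degree below $3^L$. To attain it, every block must extract a digit in base $\asymp ml$ and triple the degree at the same time, and no block can be spared for reading the coefficients of the target. We show that attention can do all of this at once.

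**Neural Scaling Laws and Depth:** If $l\asymp m^\lambda$, then (1) gives the model scaling exponent

$$\alpha_N=2\min\Big\{\frac\beta d,\ (1+\lambda)L3^L\Big\}.\tag{2}$$

The contributions are these:

- Matching upper and lower bounds, jointly in heads and tokens, at each fixed depth.
- The exact condition under which $L\ge2$ blocks give $\alpha_N=2\beta/d$, and an exponential depth advantage over ReLU feed-forward networks.
- The exact rate for individual smooth targets, which does not involve $d$.
- The exact rate $(\log l)^{-\beta/d}$ for a transformer of fixed size as tokens are added.

Section 2 states the theorems and Section 3 derives the scaling laws. Section 4 discusses earlier work and Section 5 concludes. The proofs are in Appendices A–C, and their building blocks are in Appendix D.

## 2 Generalization and Approximation Theory at Fixed Depth

### 2.1 Transformer Networks

We use the networks of Havrilla and Liao (2024). Write $\sigma(z)=\max(z,0)$.

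**Definition 1 (Transformer).** An input $x\in\mathbb R^D$ is embedded as $l$ tokens

$$h_t=\langle u_t,x\rangle v+p_t\in\mathbb R^{d_{embd}},\qquad t=1,\dots,l.$$

We call the embedding vectors $v,u_t$ and the positional encodings $p_t$ the **frame**. Each of the $L$ blocks first applies

$$h_t\leftarrow h_t+\sum_{j=1}^m\sum_{k=1}^l\sigma\big(\langle Q_jh_t,K_jh_k\rangle\big)V_jh_k$$

to all tokens simultaneously, and then applies $h_t\leftarrow h_t+\mathrm{FFN}(h_t)$. Here FFN is a ReLU network of depth $L_{\rm FFN}$ and width $w_{\rm FFN}$. The output $\mathrm T_\theta(x)$ is the first coordinate of $h_l$. The weights $\theta$ are the attention matrices and feed-forward parameters of all blocks.

**Definition 2 (Architecture and optimal error).** An $(L,m,l,W)$-architecture consists of sizes $d_{embd},L_{\rm FFN},w_{\rm FFN}\le W$ and a frame. For fixed $L$ and $W$ it has $N\asymp m$ weights. With $\mathcal M$ and $\mathcal H^\beta$ as below, set

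$$\mathcal E_L(m,l)=\inf_{\text{architectures}}\ \sup_{f\in\mathcal H^\beta}\ \inf_\theta\ \|\mathrm T_\theta-f\|_{L^\infty(\mathcal M)}.$$

In particular, the frame is chosen before the target.

### 2.2 Assumptions

**Assumption 1 (Manifold).** $\mathcal M\subset\mathbb R^D$ is a compact smooth submanifold of dimension $d\ge2$, or a cube of that dimension.

A **flat piece** of $\mathcal M$ is an open ball of a $d$-dimensional affine subspace that is contained in $\mathcal M$. We assume one exists only where we say so.

**Assumption 2 (Target function).** The target belongs to the unit Hölder ball $\mathcal H^\beta$ on $\mathbb R^D$, where $\beta>0$. That is, its partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $1$, and those of top order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $1$.

For $\beta\le1$, every Hölder function on $\mathcal M$ extends to $\mathbb R^D$, so this is the class of Havrilla and Liao up to normalization. Constants $c,C$ and those hidden in $O(\cdot)$ and $\asymp$ may depend on $\mathcal M,D,\beta,L,W$. They never depend on $m,l,n$. We take $m,l,n\ge2$ throughout.

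### 2.3 Generalization Theory

Let $x_1,\dots,x_n$ be independent samples from any distribution $Q$ on $\mathcal M$. The labels are $f(x_i)$, either exact or with independent standard Gaussian noise.

**Theorem 1.** *Under Assumptions 1 and 2, there is an architecture with*

$$L=2,\qquad W=O(1),\qquad m\asymp\frac{n^{d/(2\beta+d)}}{\log n},\qquad l\asymp n^{1/36}$$

*such that the least squares estimator $\hat{\mathrm T}_n$ over its networks with $\|\theta\|_\infty\le n^C$ and $|\mathrm T_\theta|\le1$ satisfies*

$$\mathbb E\|\hat{\mathrm T}_n-f\|^2_{L^2(Q)}\le Cn^{-2\beta/(2\beta+d)}.$$

With noise, this is the classical minimax rate in dimension $d$ (Stone, 1982). The proof is in Appendix C.

### 2.4 Approximation Theory

**Theorem 2 (Upper bound).** *Let Assumption 1 hold, and fix $\beta>0$ and $L\ge2$. There are constants $W_0,m_0$ such that for all $m,l\ge m_0$, some $(L,m,l,W_0)$-architecture has the following property. For every $f\in\mathcal H^\beta$ there are weights with $\|\theta\|_\infty\le(ml)^C$, $|\mathrm T_\theta|\le1$ on $\mathbb R^D$, and*

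$$\|\mathrm T_\theta-f\|_{L^\infty(\mathcal M)}\le C(m\log\Lambda)^{-\beta/d}+C(ml)^{-L3^L}.$$

*Here $\Lambda=ml$ if $L\ge3$, and $\Lambda=l$ if $L=2$. The entries of the frame are also bounded by $(ml)^C$.*

Theorem 2 is proved in Appendix A. We expand $f$ into polynomials on dyadic cubes, and expand each polynomial in powers of linear forms $y$. After block $i$, the working tokens hold the products $a_i^\alpha y^j$ with $j\le3^i$, where $a_i$ is $y$ truncated to $i$ digits. The last block extracts one more digit and evaluates Taylor expansions at the truncated point. It spends fewer heads on each small cube, because small cubes need less relative accuracy. A fixed table handles the remainder and supplies the logarithm.

**Theorem 3 (Lower bounds).** *Let Assumption 1 hold and fix $L,W\ge1$. The following hold with no bound on the weights.*

*(a) $\mathcal E_L(m,l)\ge c\,(m\log(ml))^{-\beta/d}$.*

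*(b) Let $\Omega$ be a flat piece and $s=3^L$. Suppose $f\in C^s(\Omega)$ and $\partial_e^sf\not\equiv0$ for every unit vector $e$ parallel to $\Omega$. Then every network of every $(L,m,l,W)$-architecture satisfies*

$$\|\mathrm T-f\|_{L^2(\Omega)}\ge c_f\,(ml)^{-L3^L}.$$

*(c) Even without a flat piece, there is a smooth compactly supported $f$ such that every such network satisfies*

$$\|\mathrm T-f\|_{L^\infty(\mathcal M)}\ge c\,(ml)^{-L\binom{3^L+D}{D}}.$$

Parts (b) and (c) allow the frame to depend on $f$. They rest on the following count. A block has $ml^2$ attention scores, but it multiplies the number of pieces in each token by only $O(ml)$.

**Lemma 1.** *Let $\gamma$ be a continuous curve in $\mathbb R^D$, defined on an interval. Suppose every polynomial of degree at most $3^L$ vanishes along $\gamma$ either identically or at most $Z$ times. For any network $\mathrm T$, the interval splits into at most*

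$$\big(2(Z+1)(1+Zw_{\rm FFN})^{L_{\rm FFN}}\,ml\big)^L$$

*subintervals, on each of which $\mathrm T\circ\gamma=P\circ\gamma$ for a polynomial $P$ of degree at most $3^L$. If $\langle u_l,\gamma\rangle$ is constant, the degree can be taken to be at most $3^L-1$.*

Lemma 1 and Theorem 3 are proved in Appendix B.

For small $c$, the Gaussian $c\,e^{-|x|^2}$ lies in $\mathcal H^\beta$. It is not a polynomial on any segment, so part (b) applies to it. Theorems 2 and 3 therefore prove (1) for $L\ge3$, $W\ge W_0$ and $m,l\ge m_0$. They also prove it for $L=2$ whenever $l$ is at least a fixed positive power of $m$.

## 3 Consequences for Scaling Laws

Let $l\asymp m^\lambda$ with $\lambda\ge0$ and $l\ge m_0$, and let $W$ be a sufficiently large constant. The construction of Havrilla and Liao has $\lambda=1$. Define

$$\alpha_N=\lim_{m\to\infty}\frac{-\log\mathcal E_L(m,l)^2}{\log N}.$$

On a manifold with a flat piece, Theorems 2 and 3 give (2) for every $L\ge2$.

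**The depth needed for the exponent $2\beta/d$.** By (2), this exponent is attained exactly when $\beta/d\le(1+\lambda)L3^L$. In the original range $\beta\le1$, two blocks and a bounded number of tokens suffice. As $\beta/d\to\infty$ with $\lambda$ fixed, the least sufficient depth is

$$\log_3(\beta/d)-\log_3\log_3(\beta/d)+O(1).$$

By Theorem 3(c), the least depth has order $\log\beta$ on every fixed manifold, with or without a flat piece.

**Comparison with feed-forward networks.** For $\beta\le1$, ReLU networks of bounded depth already achieve error $N^{-\beta/d}$ on the cube (Yarotsky, 2018). The depth advantage of attention appears at higher smoothness. A ReLU network with $L$ hidden layers has error at least $cN^{-2L}$ on a nonlinear $C^2$ target (Yarotsky, 2017). It therefore needs at least $\beta/(2d)$ hidden layers, exponentially more than the number of blocks above.

| | $L=2$ | $L=3$ | $L=4$ |
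|---|---|---|---|
| Transformer, $l\asymp m$ | 36 | 162 | 648 |
| Transformer, $l$ bounded | 18 | 81 | 324 |
| ReLU network, $L$ hidden layers | $\le4$ | $\le6$ | $\le8$ |

*Table 1: The largest ratio $\beta/d$ for which $\alpha_N=2\beta/d$ on the cube.*

**A single smooth target.** Let $f$ be smooth and satisfy the condition in Theorem 3(b). Apply Theorem 2 to a multiple of $f$, with $\beta\ge d(1+\lambda)L3^L$. Together with Theorem 3(b), this shows that the best error for this particular target is

$$\asymp N^{-(1+\lambda)L3^L},$$

with constants depending on $f$. Its scaling exponent is determined by the architecture and carries no information about $d$.

**Adding tokens at fixed model size.** Fix $m\ge m_0$ and $L\ge2$. On every manifold, Theorems 2 and 3(a) give $\mathcal E_L(m,l)\asymp(\log l)^{-\beta/d}$. A bounded number of weights can thus reach any accuracy $\epsilon$, and $\exp(\Theta(\epsilon^{-d/\beta}))$ tokens are necessary and sufficient. Polynomially many tokens can replace depth, but cannot raise $\alpha_N$ above $2\beta/d$.

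## 4 Related Work

The closest work is Havrilla and Liao (2024), whose Interaction Lemma is the model for our Lemma 2. Shen et al. (2025) extend their theory to noisy manifolds with $O(d+\log\log\epsilon^{-1})$ blocks. Lai, Lim and Liu (2024) identify ReLU attention as a cubic spline, which is the source of the degree $3^L$.

For softmax attention, Shi and Liao (2026) give shallow constructions on manifolds, Lai and Sun (2026) treat higher smoothness, and He et al. (2026) bound the number of blocks from above and below. Two recent preprints transfer feed-forward rates to transformers (arXiv:2612.28866 and arXiv:2612.42868). Li et al. (2026) obtain fixed-size transformer approximation with a special activation and growing weights. Yang, Srebro and Li (2026) show that the VC dimension of hard-attention transformers is logarithmic in sequence length, and Merrill and Sabharwal (2025) characterize the languages that padded transformers recognize. To our knowledge, neither the exponent $L3^L$ nor the joint law (1) was known.

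Several tools come from feed-forward theory. Counting pieces is due to Telgarsky (2016), and fixed-depth lower bounds for smooth targets to Yarotsky (2017), Safran and Shamir (2017), and Petersen and Voigtlaender (2018). Digit extraction and layerwise sign counting go back to Bartlett, Maiorov and Meir (1998), and Theorem 3(a) is a routine use of the latter. The table combines the caching idea of Yarotsky (2017) with entropy coding in the style of Kolmogorov and Tikhomirov (1959). Medians are used to remove exceptional regions by Lu et al. (2021) and Siegel (2023). The new step is a construction that reaches the largest order of pieces and the largest degree in the same $L$ blocks, uniformly over a Hölder ball.

## 5 Conclusion

**Conclusion.** At fixed depth, the approximation error of ReLU-attention transformers is the sum of a capacity term and a resolution term. Intrinsic dimension governs only the first. The second has exponent exactly $L3^L$ in the product of heads and tokens.

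**Limitations.** Our embedding dimension is a constant depending on $D,\beta,L$, whereas Havrilla and Liao use dimension five. Our positional encoding is fixed, as their definition requires, but it is not sinusoidal. We do not optimize constants in $D$.

The law concerns feed-forward layers of bounded size, as in their result for the cube. Their manifold theorem allows logarithmic feed-forward depth in order to keep certain weights small. Without a flat piece, we locate the resolution exponent only between $L3^L$ and $L\binom{3^L+D}{D}$. We do not treat softmax attention or training by gradient descent.

## Appendix A. Proof of the Upper Bound

*Proof of Theorem 2.* Given $m,l\ge2$, we build a network with $O(m)$ heads per block and $O(l)$ tokens. Dividing $m,l$ by a constant and padding with zero heads and unused tokens then gives the theorem. Put

$$s=3^L,\qquad q=\lceil\beta\rceil,\qquad b=ml.$$

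Let $M=l$ if $L=2$ or $l\ge m$, and let $M=m$ otherwise. Then $\log M\asymp\log\Lambda$.

Each token has one of boundedly many **types**. Its positional encoding contains a constant $1$ and the indicator of its type. The last token is the **output token**. It has its own type, and its first coordinate is initially zero. We take $v=e_1$, so the first coordinate of any other token can be initialized to any affine function of $x$.

A **register** is a further coordinate that is initially zero in every token. Attention writes only to registers, and each new quantity gets a fresh one. A **call** is one use of Lemma 2 and costs eight heads. All feed-forward layers except the last are zero.

An affine change of variables can be absorbed in the frame, so assume $\mathcal M\subset[1/4,1/2]^D$. This changes the Hölder norm by a constant factor. The network will consist of $2D+1$ copies of one construction, each applied to $x+\xi$ for its own shift $\xi\in[0,1/4]^D$. In Steps 1–6 we describe one copy, and write $x,\mathcal M,f$ for the shifted objects.

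**Step 1: Decompose the target.** Dyadic cubes are half-open, and those of level $i$ have side $2^{-i}$. The set $\mathcal M$ is a finite union of Lipschitz graphs over subsets of $d$-planes. Hence any dyadic cube contains at most $C_02^{id}$ cubes that lie $i$ levels below it and meet $\mathcal M$, with $C_0$ independent of $\xi$.

Let $\mathcal D_i$ be the set of level-$i$ cubes meeting $\mathcal M$, and let $J$ be the largest integer with $2^{Jd}\le m$. Let $P_I$ be the Taylor polynomial of $f$ of degree $q-1$ at the lower corner $x_I$ of $I$. Set $R_I=P_I-P_{\mathrm{parent}(I)}$, with $R_I=P_I$ at level zero. On $\mathcal M$,

$$f(x)=\sum_{i=0}^J\sum_{I\in\mathcal D_i}\mathbf 1_I(x)R_I(x)+2^{-J\beta}\sum_{I\in\mathcal D_J}\mathbf 1_I(x)\,g_I\big(2^J(x-x_I)\big),\tag{3}$$

where $g_I(u)=2^{J\beta}(f-P_I)(x_I+2^{-J}u)$. By Taylor's theorem, $g_I$ has Hölder norm at most $C$ on $[0,1]^D$. Likewise, for $I\in\mathcal D_i$, the polynomial $2^{i\beta}R_I(x_I+2^{-i}u)$ is bounded on $[0,1]^D$, so its coefficients are bounded.

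The $j$th powers of the linear forms in any nonempty open set span the homogeneous polynomials of degree $j$. We can therefore fix finitely many vectors $w_\nu$, with positive entries of sum at most $1$, such that the powers $y_\nu^j$ of $y_\nu=\langle w_\nu,x\rangle$, $j\le q$, span all polynomials of degree at most $q$. Note that $y_\nu\in(0,1)$ on $\mathcal M$.

Expanding the rescaled $R_I$ in these powers gives $R_I(x)=\sum_\nu\rho_{I\nu}(y_\nu)$, with univariate polynomials $\rho_{I\nu}$ of degree at most $q$. For $x\in I\in\mathcal D_i$,

$$|\rho_{I\nu}^{(s)}(z)|\le C2^{i(s-\beta)}\quad\text{whenever }|z-y_\nu|\le2^{-i}.\tag{4}$$

For $0\le i\le J$, define

$$m_i=\lceil m2^{-i(d+1/2)}\rceil,\qquad\eta_i=\frac{b^{-(L-1)}}{m_il}.$$

Then

$$\sum_{i\le J}|\mathcal D_i|\,m_i\le Cm,\qquad\eta_i\le2^{i(d+1/2)}b^{-L},\qquad\eta_i\le b^{-1}\le2^{-i}.\tag{5}$$

Take $K$ and $\Phi$ from Lemma 3, for a table of size $M$. Call $x$ **good** if both of the following hold:

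- each $y_\nu$ is at distance at least $\delta$ from every lattice $\eta_i\mathbb Z$;
- each coordinate of $x$ is at distance at least $\delta$ from $2^{-J}K^{-1}\mathbb Z$.

We choose $\delta=(ml)^{-C}$ in Step 7. Until then, $x\in\mathcal M$ is good. Note that $\eta_0=b^{-L}$.

**Step 2: Store staircases in the tokens.** For each $\nu$ and each $\gamma\in\{0,\dots,q\}$, create a type $(\nu,\gamma)$ of **worker** tokens. Worker $k$ has a multiplier $\omega_k>0$ and a threshold $\tau_k$. For $\gamma=0$ there is one worker, with $\omega_k=1$ and $\tau_k=0$. For $\gamma\ge1$ there are $l$ workers, with

$$\tau_k=k/l,\qquad\omega_k^2=(k/l)^\gamma-((k-1)/l)^\gamma,\qquad k=1,\dots,l.$$

The frame gives each worker the numbers $\omega_ky_\nu$, $\omega_k$ and $\omega_k\tau_k$.

Let $\Psi_\gamma(z)=\sum_k\omega_k^2\mathbf 1[z>\tau_k]$, summed over one type. For $lz\notin\mathbb Z$, telescoping gives

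$$\Psi_\gamma(z)-\Psi_0(z-1)=\mathbf 1[0<z<1]\,\big(\lfloor lz\rfloor/l\big)^\gamma,$$

with $0^0=1$. Let $p$ be a polynomial of degree at most $q$ and let $\mu\ge1$ be an integer. Write $p(l(j+z))=\sum_\gamma c_{j\gamma}z^\gamma$. For $r\in(0,1)$ with $\mu lr\notin\mathbb Z$, we obtain

$$p(\lfloor\mu lr\rfloor)=\sum_{j=0}^{\mu-1}\sum_{\gamma=0}^qc_{j\gamma}\big[\Psi_\gamma(\mu r-j)-\Psi_0(\mu r-j-1)\big].\tag{6}$$

Thus $O(\mu)$ staircases express any such polynomial of a digit in base $\mu l$.

**Step 3: Extract a digit and triple the degree in each block.** Fix $\nu$ and write

$$y=y_\nu,\qquad a_i=b^{-i}\lfloor b^iy\rfloor,\qquad r_i=b^i(y-a_i).$$

We maintain the following invariant after block $i$, for $0\le i\le L-1$.

> Each worker $t$ of direction $\nu$ holds $\omega_ta_i^\alpha y^j$ for all $0\le\alpha\le q$ and $0\le j\le3^i$. The output token holds $y^j$ for all $0\le j<3^i$.

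It holds for $i=0$ because $a_0=0$. Suppose it holds for $i$. For an integer $j'$ and exponents $j_1,j_2\le3^i$, make a call with key type $(\nu,\gamma)$ and

$$g'(h_k)=\omega_k(\mu r_i-j'-\tau_k),\qquad A'(h_k)=\omega_ky^{j_1},\qquad A''(h_k)=\omega_ka_i^\alpha y^{j_2}.$$

All three are linear in the numbers that worker $k$ holds, with coefficients independent of $k$. The sum over keys in Lemma 2 equals $\Psi_\gamma(\mu r_i-j')\,a_i^\alpha y^{j_1+j_2}$.

By (6), for any affine functions $g,A$ of the query token, $O(\mu)$ calls in block $i+1$ therefore produce

$$\mathbf 1[g(h_t)>0]\;A(h_t)\;p(\lfloor\mu lr_i\rfloor)\;a_i^\alpha y^j,\qquad\alpha\le q,\quad j\le2\cdot3^i.\tag{7}$$

To advance the invariant, take $\mu=m$ and $g=1$. Since $a_{i+1}=a_i+b^{-i-1}\lfloor br_i\rfloor$, the binomial theorem writes $a_{i+1}^\alpha$ as a sum of at most $q+1$ terms $p(\lfloor br_i\rfloor)a_i^{\alpha'}$.

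For workers, choose $A(h_t)=\omega_ty^{j_0}$ with $j_0\le3^i$. This reaches all powers of $y$ up to $3^{i+1}$. For the output token, choose $A(h_t)=y^{j_0}$ with $j_0<3^i$, $p=1$ and $\alpha=0$. This reaches all powers below $3^{i+1}$. The block uses $O(m)$ calls.

**Step 4: Compute addresses in the first block.** Let $\epsilon_{c,i}$ be the $i$th binary digit of the coordinate $x^c$. Define

$$z(x)=\sum_{c=1}^D\sum_{i=1}^J\epsilon_{c,i}\,2^{D(J-i)+c-1}.$$

This is a sum of $D$ step functions of single coordinates, each with fewer than $2^J$ jumps. Add one token holding $x^c$ for each $c$, each with its own type. One call per jump writes $z(x)$ to the output token in block 1.

Every dyadic cube $I$ of level at most $J$ corresponds to a range of consecutive values of $z$. So there are half-integers $z_I^\pm$ with

$$\mathbf 1_I(x)=\mathbf 1[z(x)>z_I^-]-\mathbf 1[z(x)>z_I^+].\tag{8}$$

We also need the position of $x$ inside its level-$J$ cube $I$. In the notation of Lemma 3, this is

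$$z'(x)=\mathrm{cell}\big(2^J(x-x_I)\big)=\sum_cK^{c-1}\big(\lfloor K2^Jx^c\rfloor-K\lfloor2^Jx^c\rfloor\big).$$

The second floor costs at most $2^J$ calls. The first is

$$\lfloor K2^Jx^c\rfloor=\sum_{j=0}^{2^J-1}\sum_{k=1}^K\mathbf 1[2^Jx^c-j-k/K>0].$$

If $M=l$, add a type of $K\le l$ tokens holding $x^c$ and $k/K$, and use one call for each $j$. If $M=m$, use one call for each pair $(j,k)$. There are at most $m^{1/d}m^{1/D}\le m$ such pairs. In either case, block 1 can write $z'(x)$ to all tokens of any chosen type with $O(m)$ calls.

**Step 5: Evaluate the polynomials in the last block.** Fix $I\in\mathcal D_i$ and $\nu$, and put

$$a=a_{L-1}+\eta_i\lfloor m_il\,r_{L-1}\rfloor,$$

so that $0\le y-a<\eta_i$. Replace $\rho_{I\nu}(y)$ by

$$\sum_{j<s}\frac{\rho^{(j)}_{I\nu}(a)}{j!}(y-a)^j.\tag{9}$$

This polynomial has degree at most $q$ in $a$ and degree below $s$ in $y$. It is therefore a sum of $O(1)$ terms $p(\lfloor m_ilr_{L-1}\rfloor)a_{L-1}^\alpha y^j$ with $\deg p\le q$, $\alpha\le q$ and $j<3^L$.

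Split $j=j_0+j_1$ with $j_0<3^{L-1}$ and $j_1\le2\cdot3^{L-1}$. Apply (7) at the output token, with $A=y^{j_0}$, $\mu=m_i$, and the two query gates in (8). This adds $\mathbf 1_I(x)$ times (9) to a result register using $O(m_i)$ calls. By (5), all cubes together cost $O(m)$ calls.

The point $x$ lies in one cube of each level. By (4) and (5), the error at level $i$ is at most

$$C2^{-i\beta}(2^i\eta_i)^s\le C2^{-i\beta}2^{i(d+3/2)s}b^{-Ls}\le C2^{-i/2}\Big[2^{-i\beta}(2^{id}/b)^{Ls}\Big].$$

The last inequality uses $Ld\ge d+2$. The bracket is monotone in $i$. It equals $b^{-Ls}$ at $i=0$ and is at most $2^{-J\beta}(2^{Jd}/b)^{Ls}$ at $i=J$.

To retain the logarithmic gain, we use half of the decaying factor. Set

$$F_i=2^{-i(\beta+1/4)}(2^{id}/b)^{Ls}.$$

The error at level $i$ is at most $C2^{-i/4}F_i$, and $F_i$ is also monotone. Summing over levels bounds the total error by

$$C(F_0+F_J)\le Cb^{-Ls}+Cm^{-(\beta+1/4)/d}\,l^{-Ls}\le Cb^{-Ls}+C\big(m\log(ml)\big)^{-\beta/d}.\tag{10}$$

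**Step 6: Read the remainder from the table.** For each $I\in\mathcal D_J$, apply Lemma 3 to $g_I$ and the rescaled set $\mathcal M\cap I$. This gives an offset $o_I$. The second sum in (3), including its factor $2^{-J\beta}$, is within $C(m\log M)^{-\beta/d}$ of

$$2^{-J\beta}\sum_{I\in\mathcal D_J}\mathbf 1_I(x)\,\Phi\big(o_I+z'(x)\big).\tag{11}$$

With $\Phi(-1)=0$, every integer $0\le j<M$ satisfies

$$\Phi(j)=\sum_{k=0}^{M-1}\mathbf 1[j-k+\tfrac12>0]\,\big(\Phi(k)-\Phi(k-1)\big).\tag{12}$$

*Case $M=l$.* Add a type of $M$ tokens whose positional encodings hold $k$ and $\Phi(k)-\Phi(k-1)$. They receive $z'(x)$ in block 1. In block $L$, use the key gate $o_I+z'(x)-k+\frac12$ and the query gates (8). Two calls for each $I$ add (11) to the result register.

*Case $M=m>l$.* Here $L\ge3$, and the output token attends to itself. It receives $z'(x)$ in block 1. In block 2 it computes $o(x)=\sum_Io_I\mathbf 1_I(x)$ using (8). In block $L$ it evaluates (12) at $j=o(x)+z'(x)$ with $M$ calls, and adds (11) to the result register.

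Both cases use $O(m)$ calls. Together with (10), this shows that the result register approximates $f(x)$ to the claimed accuracy at every good $x$.

**Step 7: Combine the copies.** Goodness requires the shifted input to stay away from at most $(ml)^C$ hyperplanes, which depend on neither $\xi$ nor $f$. By Lemma 4, there are $\delta=(ml)^{-C}$ and $2D+1$ shifts such that every $x\in\mathcal M$ is good for at least $D+1$ copies.

We now check the hypotheses of Lemma 2 on good inputs. Every gate used above is of one of three kinds:

- the constant $1$;
- a number in $\mathbb Z+\frac12$;
- the difference between some $y_\nu$ or $x^c$ and a point of its lattices, multiplied by a factor of at least $\min_k\omega_k\ge l^{-q/2}$.

So every gate has magnitude at least $(ml)^{-C}$ on tokens of the relevant type. All coefficients, frame entries and register values described above have magnitude at most $(ml)^C$. Lemma 2 thus applies block by block, with weights at most $(ml)^C$.

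The copies share the output token but have separate registers. Each reads only its own registers and the unchanged initial coordinates. A copy for which $x$ is not good therefore cannot affect another copy.

The last feed-forward layer takes the median of the $2D+1$ result registers, clips it to $[-1,1]$, and writes it to the first coordinate. A sorting network built from $\max$ and $\min$ does this with size depending only on $D$. A majority of the results are accurate, so the median is accurate, and clipping does not increase the error.

There are $O(1)$ types and registers, $O(l)$ tokens and $O(m)$ heads per block. The frame does not depend on $f$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

Suppose that after block $i$, each token has its own partition into at most $P_i$ intervals, on each of which it is a polynomial of degree at most $3^i$ evaluated along $\gamma$. Initially $P_0=1$.

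Fix a token $t$, a key $k$ and a head. The common refinement of the partitions of $h_t$ and $h_k$ has at most $2P_i$ intervals. On each of them the score has degree at most $2\cdot3^i\le3^L$, so it vanishes identically or at most $Z$ times. The corresponding attention term therefore has at most $2(Z+1)P_i$ pieces, of degree at most $3^{i+1}$.

Token $t$ receives $ml$ such terms, and their partitions already refine that of $h_t$. After attention it has at most $2(Z+1)mlP_i$ pieces. Each feed-forward layer cuts a piece into at most $1+Zw_{\rm FFN}$ parts and does not raise the degree. Induction gives the count.

If $\langle u_l,\gamma\rangle$ is constant, the last token starts with degree $0=3^0-1$. Each term it receives is a product of its own query, one key and one value. So degree at most $3^i-1$ becomes degree at most $(3^i-1)+2\cdot3^i=3^{i+1}-1$. ∎

### B.2 Proof of Theorem 3

**Part (a).** We use Warren's bound in the form given by Bartlett et al. (2019, Lemma 17). A family of $S\ge N$ polynomials $P_j$ of degree at most $\Delta$ in $N$ variables produces at most $2(2eS\Delta/N)^N$ vectors $(\mathbf 1[P_j>0])_{j\le S}$.

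Fix an architecture and $k$ inputs. Go through the attention layers, the hidden feed-forward layers and the output in order. There are $O(1)$ such stages. Once the signs at earlier stages are fixed, the next stage tests at most $Ckml^2$ polynomials in $\theta$ of bounded degree. Since $N\le Cm$, the outputs on the $k$ inputs have at most $(Ckml^2)^{Cm}$ sign patterns. This is less than $2^k$ for $k=\lceil C'm\log(ml)\rceil$ with $C'$ large.

Choose $k$ points of $\mathcal M$ at mutual distance at least $ck^{-1/d}$. Sums of disjoint smooth bumps give functions in $\mathcal H^\beta$ that take the values $\pm c'k^{-\beta/d}$ at these points, with any prescribed signs. Choose a sign pattern that the architecture cannot produce. Every network then has error at least $c'k^{-\beta/d}$ on the corresponding function.

**Part (b).** Suppose $|\phi^{(s)}|\ge c_0$ on an interval $A$, and let $P$ be a polynomial of degree below $s$. Put $h=|A|/(s+1)$. The mean value theorem for finite differences gives

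$$c_0h^s\le\Big|\sum_{j=0}^s(-1)^j\binom sj(\phi-P)(t+jh)\Big|\tag{13}$$

for $t$ in the first subinterval of length $h$. By Cauchy–Schwarz and integration in $t$,

$$\int_A|\phi-P|^2\ge4^{-s}c_0^2h^{2s+1}.$$

If $P$ is instead piecewise polynomial with at most $p$ pieces, apply this to each piece. Convexity of $z\mapsto z^{2s+1}$ gives

$$\int_A|\phi-P|^2\ge c\,c_0^2\,|A|^{2s+1}p^{-2s}.\tag{14}$$

By continuity and compactness of the unit sphere, there are $c_0,\rho>0$ with the following property. For every direction $e$ of $\Omega$, some ball of radius $\rho$ in $\Omega$ has $|\partial_e^sf|\ge c_0$ throughout.

Given $\mathrm T$, choose a direction $e$ of $\Omega$ orthogonal to $u_l$. This is possible because $d\ge2$. By Lemma 1 with $Z=s$, the restriction of $\mathrm T$ to each line parallel to $e$ has at most $C(ml)^L$ pieces of degree below $s$.

The ball for $e$ contains a cylinder with axis $e$, length $\rho$ and radius $\rho/2$. Apply (14) to each of its segments parallel to $e$, and integrate over the cross-section. This gives $\|\mathrm T-f\|_{L^2(\Omega)}^2\ge c_f^2(ml)^{-2Ls}$.

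**Part (c).** Take a smooth embedded arc $\gamma:A\to\mathcal M$. Let $X$ be the space of functions $P\circ\gamma$ with $\deg P\le3^L$. Replace $A$ by a subinterval on which $X$ has the least possible dimension $k$, so that $1\le k\le\binom{3^L+D}D$.

A basis of $X$ is now independent on every subinterval. Smooth functions whose Wronskian vanishes identically are dependent on some subinterval, so the Wronskian of this basis is nonzero somewhere. Shrink $A$ to a compact interval where it never vanishes. Then $X$ is the kernel of an operator

$$\mathcal L\psi=\psi^{(k)}+\sum_{j<k}c_j(t)\psi^{(j)}$$

with smooth coefficients. Norms below are supremum norms.

If $\psi\in X$ has $k$ zeros, Rolle's theorem gives $\|\psi^{(j)}\|\le|A|^{k-j}\|\psi^{(k)}\|$ for $j<k$. For short $A$, the equation $\mathcal L\psi=0$ then forces $\psi=0$. So Lemma 1 applies with $Z=k$.

Solve $\mathcal L\phi=1$, and choose a smooth compactly supported $f$ with $f\circ\gamma=\phi$. For any network, Lemma 1 gives a subinterval of length $h=c|A|(ml)^{-L}$ on which $\psi=(f-\mathrm T)\circ\gamma$ satisfies $\mathcal L\psi=1$. We work on this subinterval.

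If $\|\psi\|\ge h^k$, we are done. Otherwise, use the Landau–Kolmogorov inequality

$$\|\psi^{(j)}\|\le C\big(h^{-j}\|\psi\|+h^{k-j}\|\psi^{(k)}\|\big),\qquad j<k.$$

It yields $\|\psi^{(k)}-1\|\le Ch(1+\|\psi^{(k)}\|)$. If $A$ is short enough that $Ch\le1/5$, then $\psi^{(k)}\ge1/2$ throughout. A $k$th finite difference, as in (13), now gives $\|\psi\|\ge ch^k$. ∎

## Appendix C. Proof of the Generalization Bound

*Proof of Theorem 1.* Suppose the target and all functions in a class $\mathcal T$ are bounded by $1$. Then the least squares estimator satisfies

$$\mathbb E\|\hat{\mathrm T}_n-f\|_{L^2(Q)}^2\le C\inf_{\mathrm T\in\mathcal T}\|\mathrm T-f\|_{L^\infty(\mathcal M)}^2+C\,\frac{1+\log\mathcal N(1/n,\mathcal T,L^\infty(\mathcal M))}n,$$

where $\mathcal N$ is the covering number. With Gaussian noise this is Lemma 4 of Schmidt-Hieber (2020). With exact labels it is the bound of Chen et al. (2019), as used in the proof of Theorem 1 of Havrilla and Liao (2024).

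Take the two-block architecture of Theorem 2 with

$$m=m_0+\Big\lceil\frac{n^{d/(2\beta+d)}}{\log n}\Big\rceil,\qquad l=m_0+\lceil n^{1/36}\rceil.$$

The first term is at most $C(m\log l)^{-2\beta/d}+Cl^{-36}\le Cn^{-2\beta/(2\beta+d)}$.

For the second term, the network has boundedly many layers. Each forms sums of at most $n^C$ products of boundedly many factors, and applies the $1$-Lipschitz map $\sigma$. By induction over layers, all hidden entries are bounded by $n^C$ on $\mathcal M$, and the output is $n^C$-Lipschitz in $\theta$. A grid on the $O(m)$ weights gives

$$\log\mathcal N\le Cm\log n\le Cn^{d/(2\beta+d)}.$$

Dividing by $n$ proves the theorem. ∎

## Appendix D. Building Blocks

**Lemma 2 (Gated Interaction).** *Suppose every token contains a constant $1$ and the indicator of its type. Fix a query type $S$, a key type $S'$, a register, affine functions $g,A,g',A',A''$ of a token, and numbers $R\ge1\ge\delta'>0$. There are eight heads that write only to this register and have the following property.*

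*Assume $|g|,|g'|,|A|,|A'|\le R$ on all tokens, $|g|\ge\delta'$ on $S$, and $|g'|\ge\delta'$ on $S'$. Then the heads add*

$$\mathbf 1[g(h_t)>0]\,A(h_t)\sum_{k\in S'}\mathbf 1[g'(h_k)>0]\,A'(h_k)A''(h_k)$$

*to each token $t\in S$, and zero to all other tokens. Their weights are polynomially bounded in $R$, $1/\delta'$ and the coefficients of the five functions.*

*Proof.* For nonzero numbers $g,g'$,

$$\mathbf 1[g>0]\,\mathbf 1[g'>0]=\tfrac12\big(\mathbf 1[g>0]+\mathbf 1[g'>0]+\mathbf 1[gg'>0]-1\big).$$

It therefore suffices to implement a single gate $G\in\{g(h_t),\,g'(h_k),\,g(h_t)g'(h_k),\,1\}$ with two heads. Put

$$\tilde G=G-(R^2+1)\big(2-\mathbf 1[t\in S]-\mathbf 1[k\in S']\big).$$

Because of the constant coordinate, $\tilde G$ and $A(h_t)A'(h_k)$ are bilinear in $(h_t,h_k)$. Every bilinear form is an attention score.

For pairs of the correct types, $\tilde G=G$ and $|G|\ge\delta'^2$. For all other pairs, $\tilde G\le-1$. With $\Gamma=R^2/\delta'^2$, it follows that

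$$\sigma\big(A(h_t)A'(h_k)+\Gamma\tilde G\big)-\sigma(\Gamma\tilde G)=A(h_t)A'(h_k)\,\mathbf 1[\tilde G>0].$$

Use these two scores, with value maps that write $\pm\frac12A''(h_k)$ to the register. ∎

**Lemma 3 (Table).** *Fix $C_0,C_1$. For each integer $M\ge2$, there are an integer $K\ge1$ with $K^D\le M$ and a table $\Phi:\{0,\dots,M-1\}\to[-C_1,C_1]$ with the following property.*

*Let $S\subset[0,1)^D$ meet at most $C_02^{id}$ dyadic cubes of each level $i$, and let $g$ have $\beta$-Hölder norm at most $C_1$ on $[0,1]^D$. Then there is an integer $0\le o\le M-K^D$ such that*

$$\big|g(u)-\Phi(o+\mathrm{cell}(u))\big|\le C(\log M)^{-\beta/d}\quad\text{for all }u\in S,$$

*where $\mathrm{cell}(u)=\sum_{c=1}^DK^{c-1}\lfloor Ku^c\rfloor$.*

*Proof.* Fix a level $j\ge0$ and encode the pair $(S,g)$ as follows. Go through the cubes $I$ of level $i\le j$ that meet $S$, in breadth-first order. If $i<j$, record which children of $I$ meet $S$.

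Form $R_I$ from $g$ as in Step 1 of Appendix A. Record the bounded coefficients of $2^{i\beta}R_I(x_I+2^{-i}u)$, rounded to precision $2^{-(\beta+1)(j-i)}$. The code has at most

$$C\sum_{i\le j}2^{id}(j-i+1)\le C2^{jd}$$

bits.

If $(S,g)$ and $(S',g')$ have the same code, then $S$ and $S'$ meet the same cubes of level $j$. On those cubes,

$$|g-g'|\le C2^{-j\beta}+C\sum_{i\le j}2^{-i\beta}2^{-(\beta+1)(j-i)}\le C2^{-j\beta}.$$

Choose one representative $g'$ for each code that occurs, and put $K=\lceil2^{j\max(\beta,1)}\rceil$. List the values of $g'$ at the lower corners of the $K^D$ grid cells, in the order given by $\mathrm{cell}$. Replacing $g'$ by these values costs at most $CK^{-\min(\beta,1)}\le C2^{-j\beta}$.

Concatenate the lists. Their total length is at most $2^{C'2^{jd}}$. Take the largest $j$ for which this is at most $M$, and pad with zeros. Then $2^{jd}\asymp\log M$, which gives the claimed error. If no such $j$ exists, then $M$ is bounded, and $K=1$, $\Phi=0$ suffice. ∎

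**Lemma 4 (Shifts).** *Given $P$ hyperplanes in $\mathbb R^D$, there are $\xi_1,\dots,\xi_{2D+1}\in[0,1/4]^D$ such that for every $x$, at most $D$ of the points $x+\xi_i$ lie within distance $\delta=c_DP^{-(D+1)}$ of their union.*

*Proof.* Draw the shifts independently and uniformly. Fix $D+1$ distinct indices $i$, and for each one a hyperplane $\langle n_i,\cdot\rangle=t_i$ with $|n_i|=1$. There is a linear relation $\sum_ic_in_i=0$ with $\max_i|c_i|=1$.

If some $x$ puts every $x+\xi_i$ within $\delta$ of its hyperplane, then

$$\Big|\sum_ic_i\big(\langle n_i,\xi_i\rangle-t_i\big)\Big|\le(D+1)\delta.$$

This event does not involve $x$. Each $\langle n_i,\xi_i\rangle$ has density at most $4\sqrt D$, so the event has probability at most $C_D\delta$. There are at most $2^{2D+1}P^{D+1}$ choices of indices and hyperplanes. For small $c_D$, with positive probability none of these events occurs. ∎
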